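# Cutoff for the Random Walk on $2\times n$ Contingency Tables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $\Sigma_{rc}$ be the set of $2\times n$ contingency tables with positive row sums $r$ and positive column sums $c$. We study the lazy $\pm1$ walk on $\Sigma_{rc}$, which Hernek showed to mix in polynomial time. Write $\tau$ for its mixing time and $\gamma$ for its spectral gap. We prove, for all such margins, that the worst-case total variation distance from uniform falls from $1-\epsilon$ to $\epsilon$ within $C_\epsilon\,\tau/\ln(2+\gamma\tau)$ steps. Hence a sequence of two-rowed walks has a cutoff if and only if $\gamma\tau\to\infty$. When the column sums lie within a fixed factor of one another, this happens exactly when $n$ and the smaller row sum both tend to infinity. We do not compute the cutoff time itself.

## 1. INTRODUCTION

Fix $n\ge2$ and vectors $r=(r_1,r_2)$ and $c=(c_1,\dots,c_n)$ of positive integers with a common total $N$. Put $R=\min\{r_1,r_2\}$. The nonnegative integer arrays with these row and column sums form the set $\Sigma_{rc}$ of contingency tables.

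Diaconis and Efron [5] proposed calibrating the $\chi^2$ statistic against the uniform distribution on $\Sigma_{rc}$. The usual way to sample this distribution is the walk of Diaconis and Gangolli [6]. It picks two columns, adds $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to them, and refuses any move that creates a negative entry. Hernek [12] proved that $O(n^2R^2)$ steps suffice.

Anyone who runs the walk would also like to know whether there is a right number of steps. A sequence of chains has a *cutoff* if there are times such that stopping a small fraction earlier leaves the chain almost singular to its target, while stopping a small fraction later gives an almost perfect sample. For reversible chains like ours, a necessary condition is the *product condition*: the spectral gap $\gamma$ times the mixing time $\tau$ must tend to infinity. Peres conjectured that it is also sufficient for natural families of chains. It is not sufficient in general (see [14, Chapter 18]).

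In this paper we prove that it is sufficient for the walk on two-rowed tables, with no assumption on the margins. More precisely, the transition takes at most a fraction $C_\epsilon/\ln(2+\gamma\tau)$ of the mixing time (Theorem 2). The column sums may have any number of different orders of magnitude. When their ratios are bounded, the criterion becomes explicit: cutoff occurs if and only if $\min\{n,R\}\to\infty$ (Theorem 3).

Like Hernek's, our proof uses a coupling and a potential function. We couple two tables whose row sums differ by one, and the potential measures the gradient of a test function. The main computation shows that this potential has a drift of one sign. This is an inequality of Bakry–Émery type [1]; see [3] for such identities in particle systems. The choice of potential matters, because the ordinary Bakry–Émery curvature of the walk can be negative.

To deduce cutoff we apply a variance bound to a logarithm, an idea due to Salez [21, 22]. The discrete criteria of [19, 21] lose factors logarithmic in the number of moves. We avoid this loss by smoothing and truncating before taking the logarithm.

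As for related work, cutoff was known at two extremes. If every $c_j=1$, the walk is the exclusion process on the complete graph [7, 13]. If every $c_j\ge R$, it is the mean-field zero-range process with constant rates. Morris [16] found the order of its gap, and Merle and Salez [15] proved cutoff, with its location, when $R/n$ tends to a finite positive limit. Theorem 3 gives cutoff for that process at every density.

Cutoff is also known for tables with entries modulo an integer [10, 17] and for a related process with equal capacities [23]. The product condition has been shown to suffice for birth-and-death chains [8], trees [2], exclusion with reservoirs [20], and nonnegatively curved diffusions [22]. Other samplers for contingency tables appear in [9, 18], and rapid mixing for binary tables is proved in [11].

## 2. THE MARKOV CHAIN

A table is determined by either of its rows. If that row has sum $s$, we may identify $\Sigma_{rc}$ with

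$$\Omega_s=\Big\{x\in\mathbb Z^n:\ 0\le x_j\le c_j,\ \sum_j x_j=s\Big\}.$$

For $i\ne k$, the *move* $(i,k)$ replaces $x$ by $x-e_i+e_k$ if this lies in $\Omega_s$, and does nothing otherwise. The chain $P$ of [12] attempts each move with probability $1/[2n(n-1)]$ and holds with the remaining probability $\frac12$. It is symmetric, and any two states are joined by at most $R$ moves. Its stationary distribution $\pi$ is therefore uniform.

Let $\tau(\epsilon)$ be the least $t$ for which $\max_x\|P^t(x,\cdot)-\pi\|\le\epsilon$ in total variation, and let $\tau=\tau(\frac14)$. A sequence of margins has a cutoff if $\tau(1-\epsilon)/\tau(\epsilon)\to1$ for every $0<\epsilon<\frac12$.

We work mostly in continuous time, where each move has its own Poisson clock of rate $1/n$. On any $\Omega_s$, write $L=2(n-1)(P-I)$ for the generator and $H_t=e^{tL}$. Define $T(\epsilon)$ and $T$ from $H_t$ as above. The spectral gap of $L$ is $\lambda=2(n-1)\gamma$. The letter $C$ denotes an absolute constant and $C_\epsilon$ a constant depending only on $\epsilon$; both may change from line to line. We use the standard bounds [14]

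$$T(\epsilon)\le C_\epsilon T,\qquad \lambda T\ge\ln2,\qquad \tau(\tfrac18)\le3\tau,\qquad \tau(\epsilon)\ge(\gamma^{-1}-1)\ln\frac1{2\epsilon}. \tag{1}$$

The coordinate $x_1$ is not constant, so some nonempty set of the form $\{x_1\le a\}$ or $\{x_1\ge a\}$ has measure at most $\frac12$. One step leaves it with probability at most $1/(2n)$. Testing its indicator gives

$$\gamma\le1/n. \tag{2}$$

Call the margins *reduced* if $c^*=\max_jc_j\le R$. If some $c_j>R$, we may lower both $c_j$ and the larger row sum by $c_j-R$. This changes neither the possible values of the other row nor its moves. Repeating the operation gives reduced margins and an isomorphic chain, without increasing $R$.

For reduced margins, a coordinate with $c_j=c^*$ takes both values $0$ and $c^*$. It changes at rate at most $2$, so by time $T$ it has moved a distance $c^*/2$ with probability at most $4T/c^*$. The distributions at time $T$ from any two states are within $\frac12$ of each other. Hence

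$$c^*\le16T. \tag{3}$$

In particular, $T\ge\frac1{16}$ for all margins.

## 3. BOUNDING THE CUTOFF WINDOW

Our aim is to bound $\tau(\epsilon)-\tau(1-\epsilon)$. Chen and Saloff-Coste [4] showed that a lazy chain and its continuous-time version have the same cutoff behavior. We include a proof of the form we need.

**Theorem 1** (after Chen and Saloff-Coste). *For each $0<\epsilon<\frac12$ there is $0<\delta\le\epsilon/2$ such that, for all margins and with $\theta=2(n-1)$,*

$$\theta T(1-\delta)\le\tau(1-\epsilon),\qquad \tau(\epsilon)\le\theta T(\delta)+\delta^{-1}\big(1+\sqrt{\theta T(\delta)}\big).$$

*Moreover, $C^{-1}nT\le\tau\le CnT$.*

*Proof.* The kernel $H_{t/\theta}$ makes a Poisson number of steps of $P$, with mean $t$. A Poisson variable with integer mean $k$ is at least $k$ with probability at least $\frac12$. Taking $k=\tau(1-\epsilon)$ gives the first inequality for every $\delta\le\epsilon/2$. Taking $t=C\tau(\frac18)$ similarly gives $\theta T\le C\tau$.

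Suppose that the second inequality fails along a sequence of margins with $\delta\to0$. Let $k$ be the integer part of its right side. Then $k\to\infty$ and $(k-\theta T(\delta))/\sqrt k\to\infty$. Choose $x$ and $F$ with $P^k(x,F)-\pi(F)>\epsilon$, and put

$$\alpha_k(y)=P^{\lfloor k+y\sqrt k\rfloor}(x,F)-\pi(F),\qquad y\ge-\sqrt k .$$

The kernel $P^j$ makes a Binomial$(j,\frac12)$ number of steps of the chain $2P-I$. Therefore $\|P^{j+1}(x,\cdot)-P^j(x,\cdot)\|\le C/\sqrt j$. A subsequence of the $\alpha_k$ thus converges locally uniformly to a bounded continuous function $\alpha$ with $\alpha(0)\ge\epsilon$.

For fixed $y$, we eventually have $k+y\sqrt k\ge\theta T(\delta)$. The central limit theorem for Poisson variables then gives $\mathrm E[\alpha(y+\xi)]=0$, where $\xi$ is standard normal. Convolution with a Gaussian is injective on bounded continuous functions, so $\alpha=0$, a contradiction.

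Finally, the second inequality, (1) and $T\ge\frac1{16}$ give $\tau\le CnT$. ∎

### 3.1. The Coupling

Run a chain $Z_t$ on $\Omega_{s-1}$ and a chain $X_t$ on $\Omega_s$ with the same clocks. Suppose that $X=Z+e_J$ when the clock of $(i,k)$ rings. There are three cases.

1. The move is performed in both chains or in neither. Then the difference remains $e_J$.
2. It is performed in $X$ only. Then $J=i$, and the difference becomes $e_k$.
3. It is performed in $Z$ only. Then $J=k$, and the difference becomes $e_i$.

Thus the chains always differ by one unit. That unit can move only when a clock involving its column rings.

For $z\in\Omega_{s-1}$, let $B(z)=\{j:z_j<c_j\}$. Given $f:\Omega_s\to\mathbb R$, set

$$g_j(z)=f(z+e_j)-\frac1{|B(z)|}\sum_{k\in B(z)}f(z+e_k)\qquad(j\in B(z)),$$

and $g_j(z)=0$ for $j\notin B(z)$. Our potential function is

$$\Phi_f(z)=\sum_jg_j(z)^2=\frac1{|B(z)|}\sum_{\{j,k\}\subset B(z)}\big(f(z+e_j)-f(z+e_k)\big)^2 .$$

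One move changes $f$ by at most $(2\max\Phi_f)^{1/2}$. We also define

$$\Delta_f(z)=L\Phi_f(z)-2\sum_{j\in B(z)}g_j(z)\,Lf(z+e_j),\qquad \Gamma_f(x)=\sum_{y\ne x}L(x,y)\big(f(y)-f(x)\big)^2 .$$

Fix $t$ and put $f_u=H_{t-u}f$ for $0\le u\le t$. Differentiating $\mathrm E[\Phi_{f_u}(Z_u)]$ and $\mathrm E[f_u(X_u)^2]$ gives

$$\frac{d}{du}\mathrm E[\Phi_{f_u}(Z_u)]=\mathrm E[\Delta_{f_u}(Z_u)],\qquad \operatorname{Var}f(X_t)=\int_0^t\mathrm E[\Gamma_{f_u}(X_u)]\,du. \tag{4}$$

So $\Delta$ is the rate of change of the expected potential.

The usual Bakry–Émery method takes $\Gamma_f$ as the potential, but its rate of change can be negative. For example, take a nonconstant $f(x)=\sum_ja_jx_j$ with $a_1=\sum_ja_j=0$. Take a state with $x_1=1$ at which every other constraint is far from binding. Then $Lf$ vanishes at this state and at its neighbors, while $L\Gamma_f<0$.

### 3.2. The Analysis

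For the next two lemmas fix $f$ and $z$, and drop them from the notation. Let

$$A=\{i:z_i>0\},\qquad E=\{j:z_j=0\}\subset B,\qquad b=|B|.$$

Call column $j$ *tight* if $z_j=c_j-1$. Put $p_j=g_j$ if $j$ is tight and $p_j=0$ otherwise. Thus $p_jg_j=p_j^2$ and $\|p\|^2\le\Phi$. For $i\in A$, define $B_i=B\setminus\{i\}$, $q_i=|B_i|$, and

$$G_i=\sum_{k\in B_i}p_k,\qquad V_i=\frac1{q_i+2}\sum_{\{j,k\}\subset B_i}(p_j-p_k)^2 .$$

The neighbors of $z$ are the states $z^{ik}=z-e_i+e_k$ with $i\in A$ and $k\in B_i$. The set $B(z^{ik})$ is $B_i\cup\{i\}$, with $k$ removed if it is tight. Define vectors $w^{ik}$ and $\rho^{ik}$, indexed by this set, by

$$w^{ik}_j=\frac{p_k-p_j}{q_i+2}\ \ (j\ne i),\qquad w^{ik}_i=\frac{G_i+2p_k}{q_i+2},\qquad g_j(z^{ik})=g_j+w^{ik}_j+\rho^{ik}_j. \tag{5}$$

The correction $w^{ik}$ makes up for the loss of a tight column. Indeed, on $B(z^{ik})$ the entries of $w^{ik}$ sum to $p_k$, and those of $g$ sum to $-p_k$. Finally, put

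$$Q=\sum_{i\in A}\sum_{k\in B_i}\|\rho^{ik}\|^2,\qquad W=\sum_{i\in A}(V_i+2p_i^2),\qquad S=\sum_{j\in E}g_j^2 .$$

**Lemma 1.** *We have $n\Delta\ge Q+\frac14W+\frac16bS$, and so $\Delta\ge0$. Also $\sum_{k\in B_i}\|w^{ik}\|^2\le\|p\|^2$ for each $i\in A$.*

*Proof.* Subtract a constant from $f$ so that $f(z+e_j)=g_j$ for $j\in B$. Write $h^{ik}_j=f(z^{ik}+e_j)$. Then $h^{ik}_i=g_k$, and $h^{ik}_j=h^{ij}_k$ for distinct $j,k\in B_i$.

A move from $z+e_j$ either takes a unit from some $i\in A$ or, if $j\in E$, takes the added unit. The moves of the second kind contribute $\sum_{k\in B}(g_k-g_j)=-bg_j$ to $nLf(z+e_j)$. Hence

$$n\Delta=2bS+\sum_{i\in A}\sum_{k\in B_i}D^{ik},\qquad D^{ik}=\Phi(z^{ik})-\Phi-2\langle g,h^{ik}-g\rangle,$$

where inner products and norms are taken over $B(z^{ik})$.

The vector $v=g+w^{ik}$ sums to zero on that set. Therefore $\Phi(z^{ik})=\|\rho^{ik}\|^2+2\langle v,h^{ik}\rangle-\|v\|^2$. Since $\langle g,g\rangle=\Phi-p_k^2$ on that set, we get

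$$D^{ik}=\|\rho^{ik}\|^2+2\langle w^{ik},h^{ik}-g\rangle-\|w^{ik}\|^2-p_k^2 .$$

Fix $i$, and write $q=q_i$ and $Y=\sum_{k\in B_i}p_k^2$, so that $V_i=(qY-G_i^2)/(q+2)$. When we sum over $k$, the terms $w^{ik}_jh^{ik}_j$ with $j\ne i$ cancel, because $w$ is antisymmetric in $j,k$ and $h$ is symmetric. Using $\sum_{k\in B_i}g_k=-g_i$, we obtain

$$\begin{aligned}(q+2)\sum_k\langle w^{ik},h^{ik}-g\rangle&=-\sum_{j,k\in B_i}(p_k-p_j)g_j+\sum_{k\in B_i}(G_i+2p_k)(g_k-g_i)\\&=(G_ig_i+qY)+\big(2Y-(q+3)G_ig_i\big)\\&=(q+2)(Y-G_ig_i).\end{aligned}$$

Also

$$\sum_k\|w^{ik}\|^2=\frac{(2qY-2G_i^2)+((q+4)G_i^2+4Y)}{(q+2)^2}=Y-V_i,$$

which proves the last assertion of the lemma. It follows that $\sum_kD^{ik}=\sum_k\|\rho^{ik}\|^2+V_i-2G_ig_i$.

Now put $G=\sum_jp_j$ and $g_E=\sum_{j\in E}g_j=-\sum_{i\in A}g_i$. Since $G_i=G-p_i$, summing over $i$ gives the identity

$$n\Delta=Q+W+2bS+2Gg_E. \tag{6}$$

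Only the last term can be negative. Let $K$ be the set of tight columns in $A$, and let $a=|K|\le b$. Then $G=p_E+\sum_{k\in K}g_k$, where $p_E=\sum_{j\in E}p_j$. The first part satisfies

$$2p_Eg_E\ge-\tfrac12(g_E-p_E)^2\ge-\tfrac12bS .$$

For the second part we may assume that $a\ge1$. Let $\mathcal N$ be the set of pairs $(k,j)\in K\times E$ with $g_kg_j<0$. Such a pair has $(p_k-p_j)^2\ge g_k^2$. It lies in $B_i$ for $a-1$ choices of $i\in K$, and for each of these $q_i+2=b+1$. Each $k$ belongs to at most $b$ such pairs. Therefore

$$W\ge\frac{(a-1)+2}{b+1}\sum_{\mathcal N}g_k^2\ge\frac ab\sum_{\mathcal N}g_k^2,$$

and so

$$2g_E\sum_{k\in K}g_k\ge-\sum_{\mathcal N}\Big(\frac{3a}{4b}g_k^2+\frac{4b}{3a}g_j^2\Big)\ge-\tfrac34W-\tfrac43bS .$$

Substituting both bounds into (6) completes the proof. ∎

The potential is a function of $Z$, whereas the variance in (4) is produced by the moves of $X$. The terms left over in Lemma 1 let us compare the two, wherever the extra unit is.

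**Lemma 2.** *There is an absolute constant $C_0$ such that, for every $J\in B$ and every $U\subset B$,*

(a) $\Gamma(z+e_J)\le12\Phi+8\Delta$,

(b) $\Phi\le C_0\big(\Gamma(z+e_J)+\Delta\big)$,

(c) $(|U|-4)\,|A|\,\Phi\le3n\big(\sum_{j\in U}\Gamma(z+e_j)+\Delta\big)$.

*Proof.* Write $\Gamma=\Gamma(z+e_J)$. Then

$$n\Gamma=\sum_{k\in B}(g_k-g_J)^2+\sum_{i,k}(h^{ik}_J-g_J)^2 .$$

The last sum is over $i\in A\setminus\{J\}$ and $k\in B_i$, omitting $k=J$ if $J$ is tight. The first sum shows that $\Phi\le n\Gamma$. Since $h^{ik}_J-g_k=g_J(z^{ik})-g_i(z^{ik})$, equation (5) gives

$$h^{ik}_J-g_J=g_k-g_i+\eta_{ik},\qquad \eta_{ik}=w^{ik}_J-w^{ik}_i+\rho^{ik}_J-\rho^{ik}_i .$$

By Lemma 1, $\sum\eta_{ik}^2\le4|A|\,\|p\|^2+4n\Delta$. We compare $n\Gamma$ with

$$\Lambda=\sum_{i\in A\cup\{J\}}\sum_{k\in B}(g_k-g_i)^2=\sum_{i\in A\cup\{J\}}(\Phi+bg_i^2).$$

Because $|A|+b\ge n$, we have $n\Phi-bS\le\Lambda\le2n\Phi$. Part (a) follows from $n\Gamma\le2\Lambda+2\sum\eta_{ik}^2$.

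For (b), the omitted terms contribute at most $\sum_{i\in A}(p_J-g_i)^2\le2|A|\,\|p\|^2+2\Phi$ to $\Lambda$. The other terms contribute at most $2n\Gamma+2\sum\eta_{ik}^2$. Using $\Phi\le n\Gamma$ and $bS\le6n\Delta$, we obtain

$$n\Phi\le4n\Gamma+14n\Delta+10|A|\,\|p\|^2. \tag{7}$$

Let $\zeta=\sum_{j\in B}(p_j-G/b)^2\le\Phi$. Since the $g_j$ sum to zero,

$$\|p\|^2=\sum_{j\in B}(p_j-G/b)g_j\le\tfrac1{20}\Phi+5\zeta .$$

Each pair in $B$ lies in $B_i$ for at least $|A|-2$ indices $i\in A$, and $q_i+2\le3b$. Hence $W\ge(|A|-2)\zeta/3$, which gives $|A|\zeta\le12n\Delta+2n\Gamma$. The last term of (7) is thus at most $\frac12n\Phi+600n\Delta+100n\Gamma$. This proves (b).

For (c), group the moves from a state $x$ according to the column that loses a unit. This shows that $n\Gamma(x)\ge\sum_{i:x_i>0}\Phi(x-e_i)$. For $i\in A$ and $j\in B_i$, equation (5) gives

$$\Phi-p_j^2\le3\big(\Phi(z+e_j-e_i)+\|w^{ij}\|^2+\|\rho^{ij}\|^2\big).$$

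For $j=i$ we simply have $\Phi=\Phi(z+e_j-e_i)$. Sum over $j\in U$ and $i\in A$, and apply Lemma 1. ∎

We now draw two consequences for the chain. The first bounds the fluctuations of any function at any time.

**Lemma 3.** *Start the coupling at any pair $(z,z+e_J)$. For all $f$ and $t$,*

$$\operatorname{Var}f(X_t)\le(12t+8)\,\mathrm E[\Phi_f(Z_t)].$$

*Proof.* By (4) and Lemma 1, the function $m(u)=\mathrm E[\Phi_{f_u}(Z_u)]$ is nondecreasing. By (4) and Lemma 2(a), the variance is at most $\int_0^t(12m+8m')\,du\le(12t+8)m(t)$. ∎

The second says that the chain smooths bounded functions. It is important that $n$ does not appear in the bound.

**Lemma 4.** *Suppose that the margins are reduced and that $s$ is the larger row sum. If $0\le f\le1$ and $t\ge1$, then*

$$\max_z\Phi_{H_tf}(z)\le\frac Ct+Cc^*e^{-t/C}.$$

*Proof.* We first show that $\Phi_{H_hf}(z)\le Cc^*$ for $h=\frac1{16}$. Let $b=|B(z)|$. The potential of any $[0,1]$-valued function at a state $z'$ is at most $|B(z')|$, so we may assume that $b\ge16$. Then $s\ge n/2\ge8$. Every state of $\Omega_{s-1}$ therefore has at least $(s-1)/c^*\ge n/(4c^*)$ nonzero coordinates.

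Using one set of clocks, run $Z$ from $z$ and run $X^j$ from $z+e_j$ for each $j\in B(z)$. Let $U_u$ consist of the columns of $B(z)$ involved in no ring up to time $u$. For $j\in U_u$ we have $X^j_u=Z_u+e_j$. The number of rings involving $B(z)$ up to time $h$ is Poisson with mean at most $b/8$, and each ring removes at most two columns. Thus $\Pr(|U_u|<b/2)\le e^{-b/24}$ for $u\le h$.

The chain $Z$ jumps at rate at most $|B(Z)|$, and a jump increases $|B(Z)|$ by at most one. Hence $\mathrm E[|B(Z_u)|^2]\le e^{3u}b^2\le2b^2$ for $u\le h$.

Put $f_u=H_{h-u}f$ and $m(u)=\mathrm E[\Phi_{f_u}(Z_u)]$, so that $m(h)\le2b$. By the Cauchy–Schwarz inequality, the event $|U_u|<b/2$ contributes at most $2be^{-b/48}\le C$ to $m(u)$. On its complement we apply Lemma 2(c), and find

$$b\,(m(u)-C)\le48c^*\Big(\sum_{j\in B(z)}\mathrm E[\Gamma_{f_u}(X^j_u)]+m'(u)\Big).$$

By (4), the integral of the right side over $[0,h]$ is at most $48c^*(b+2b)$. Since $m$ is nondecreasing, $m(0)\le Cc^*$, as claimed.

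Now let $t\ge1$ and $t'=t-h$. Redefine $f_u=H_{t-u}f$, and define $m$ accordingly. We have just shown that $m(t')\le Cc^*$. Let $X$ be any one of the $X^j$, and let $\beta(u)=\mathrm E[\Gamma_{f_u}(X_u)]$, whose integral is at most one. Lemma 2(b) says that $m\le C_0(\beta+m')$. Integrating this inequality, for $0\le v\le t'/2$ we get

$$m(0)\le m(v)\le e^{-t'/(2C_0)}m(t')+\int_v^{t'}e^{-(u-v)/C_0}\beta(u)\,du .$$

The average of the last term over $v$ is at most $2C_0/t'$. ∎

Apply Lemma 4 to indicator functions, with $t$ a large multiple of $R^2$. Since $c^*\le R$ and any two states are at most $R$ moves apart, we obtain

$$T\le CR^2. \tag{8}$$

Reduction does not increase $R$, so (8) holds for all margins. We use it in Section 4.

Lemmas 3 and 4 now give the main result.

**Theorem 2.** *For every $0<\epsilon<\frac12$ and all positive margins of a $2\times n$ table,*

$$\tau(\epsilon)-\tau(1-\epsilon)\le C_\epsilon\left(\sqrt{\frac\tau\gamma}+\frac{\tau}{\ln(2+\tau/n)}\right)\le\frac{C_\epsilon'\,\tau}{\ln(2+\gamma\tau)},$$

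*where the constants depend only on $\epsilon$. A sequence of such margins has a cutoff if and only if $\gamma\tau\to\infty$.*

*Proof.* Reduce the margins and let $s$ be the larger row sum. Put $t_0=T(1-\epsilon)$ and $\omega=(T(\epsilon)-t_0)/3$. We claim that

$$\omega\le C_\epsilon\Big(\sqrt{T/\lambda}+\frac T{\ln(2+T)}\Big). \tag{9}$$

Let $K_\epsilon$ be a large constant. If $\omega\le K_\epsilon(\ln(2+T)+1/\lambda)$, then (9) follows from (1) and $T\ge\frac1{16}$. We therefore assume the opposite.

By continuity, there are a state $x$ and a set $F$ with $H_{T(\epsilon)}(x,F)-\pi(F)=\epsilon$. Define

$$f=|H_\omega\mathbf 1_F-\pi(F)|,\qquad f_u=H_{t_0+2\omega-u}f\quad\text{for }u\in I=[t_0,t_0+\omega].$$

Start the coupling with $X_0=x$, obtaining $Z_0$ by removing any unit. Then $0\le f_u\le1$, and

$$\mathrm E[f_u(X_u)]\ge\epsilon,\qquad \mathrm E_\pi[f_u]=\mathrm E_\pi[f]\le e^{-\lambda\omega}.$$

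For large $K_\epsilon$, Lemma 4 and (3) give $\Phi_{f_u}\le C_1/\omega$ for all $u\in I$, with $C_1$ absolute. Set

$$a=\max\Big\{\sqrt{8C_1/\omega},\ \frac2\epsilon e^{-\lambda\omega}\Big\},\qquad \ell=\ln\frac1a,\qquad \varphi_u=\ln(a+f_u).$$

One move changes $f_u$ by at most $a/2$. For large $K_\epsilon$ we also have $a\le(\epsilon/4)^2$ and $\ell\ge\frac14\min\{\ln\omega,\lambda\omega\}$. We estimate the variance of $\varphi_u(X_u)$ in two ways.

First, $f_u(X_u)\ge\epsilon/2$ with probability at least $\epsilon/2$. On the other hand, $\pi(f_u\le a)\ge1-\epsilon/2$ by Markov's inequality, and the law of $X_u$ is within $1-\epsilon$ of $\pi$. So $f_u(X_u)\le a$ with probability at least $\epsilon/2$. The values of $\varphi_u$ on these two events differ by at least $\ln(\epsilon/(4a))\ge\ell/2$. Therefore

$$\operatorname{Var}\varphi_u(X_u)\ge\epsilon^2\ell^2/16\qquad(u\in I). \tag{10}$$

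Second, each state $Z_u+e_j$ is at most one move from $X_u$. On these states $a+f_u$ is at least half of $a+f_u(X_u)$. The second formula for $\Phi$, followed by Lemma 2(b), gives

$$\Phi_{\varphi_u}(Z_u)\le\frac{4\Phi_{f_u}(Z_u)}{(a+f_u(X_u))^2}\le4C_0\left(\frac{\Gamma_{f_u}(X_u)}{(a+f_u(X_u))^2}+\frac{\Delta_{f_u}(Z_u)}{a^2}\right). \tag{11}$$

By (4), $\int_I\mathrm E[\Delta_{f_u}(Z_u)]\,du\le C_1/\omega\le a^2$.

For the other term, put $v_y=(f_u(y)-f_u(X_u))/(a+f_u(X_u))$ for each neighbor $y$ of $X_u$. Then $|v_y|\le\frac12$, so $\ln(1+v_y)-v_y\le-v_y^2/4$. Hence

$$\frac d{du}\mathrm E[\varphi_u(X_u)]=\mathrm E\sum_{y}L(X_u,y)\big(\ln(1+v_y)-v_y\big)\le-\frac14\,\mathrm E\frac{\Gamma_{f_u}(X_u)}{(a+f_u(X_u))^2}.$$

All the $\varphi_u$ take values in one interval of length $\ln(1+1/a)\le2\ell$. The integral over $I$ of the last expectation is thus at most $8\ell$. Lemma 3, (11) and (1) now yield

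$$\int_I\operatorname{Var}\varphi_u(X_u)\,du\le4C_0\,(12T(\epsilon)+8)(8\ell+1)\le C_\epsilon T\ell .$$

Comparing this with (10), we find that $\omega\ell\le C_\epsilon T$. So either $\lambda\omega^2\le C_\epsilon T$ or $\omega\ln\omega\le C_\epsilon T$. Each alternative implies (9).

Apply (9) with the $\delta$ of Theorem 1 in place of $\epsilon$. Since $\lambda=2(n-1)\gamma$ and $\tau$ has the order of $nT$, we obtain the first inequality of the theorem. The second follows from (2) and the bound $\gamma\tau\ge\frac12\ln2$, which is implied by (1) and (2).

Thus $\gamma\tau\to\infty$ implies cutoff. Conversely, if there is a cutoff, then $\tau(\epsilon)/\tau\to1$ for each $\epsilon$. By (1) and (2), $\liminf\gamma\tau\ge\frac12\ln\frac1{2\epsilon}$ for each $\epsilon$, so $\gamma\tau\to\infty$. ∎

## 4. COMPARABLE COLUMN SUMS

Theorem 2 reduces the question of cutoff to estimates of orders of magnitude. We carry these out when $\max_jc_j\le\kappa\min_jc_j$ for a fixed $\kappa$. The row sums are arbitrary. In this section constants may depend on $\kappa$, and we put

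$$s=R,\qquad M=\min\{n,R\},\qquad\sigma=1+R/n .$$

Call column $l$ *roomy* in a state $x$ if $c_l-x_l\ge c_l/4$. A state of $\Omega_s$ or $\Omega_{s-1}$ has total unused capacity at least $N/2$, of which at most $N/4$ lies in columns that are not roomy. It therefore has at least $n/(4\kappa)$ roomy columns.

The next lemma extends Morris's bound for the zero-range process [16].

**Lemma 5.** *If $n\ge8\kappa$, then $\lambda\ge1/(C\sigma^2)$.*

*Proof.* Let $f\ne0$ satisfy $Lf=-\lambda f$. Summing over $z\in\Omega_{s-1}$ gives $\sum\Delta_f=2\lambda\sum\Phi_f$, and $\sum\Phi_f>0$.

Regard $g_j$ as a function on $\Omega^j=\{z\in\Omega_{s-1}:z_j<c_j\}$, and put

$$\mathcal D_j=\frac1n\sum_{\{z,z'\}}\big(g_j(z')-g_j(z)\big)^2+\sum_{z:\,z_j=0}g_j(z)^2 ,$$

where the first sum is over neighboring pairs in $\Omega^j$. Each pair can be ordered so that $z'=z^{ik}$ with $i\ne j$, and then the difference is $w^{ik}_j+\rho^{ik}_j$. Now $\sum_{k}\sum_{j\ne i}(w^{ik}_j)^2\le V_i$, and $|B(z)|\ge n/(4\kappa)$. Lemma 1 therefore gives $\sum_j\mathcal D_j\le C\sum\Delta_f$. It remains to show that

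$$\sum_{z\in\Omega^j}g_j(z)^2\le C\sigma^2\mathcal D_j. \tag{12}$$

Say that $z\in\Omega^j$ is at level $a$ if $z_j=a$. Let $\nu(a)$ be the number of states at level $a$, and let $F(a)$ be the root mean square of $g_j$ there. Since $N-c_j\ge s$, we have $\nu(0)>0$. The sequence $\nu$ is log-concave with no internal zeros, being a segment of a convolution of constant sequences.

Run the coupling of Section 3.1 on the columns other than $j$, and take a stationary distribution of the pair. This couples a uniform state $z$ at level $a$ with a uniform state at level $a-1$ of the form $z-e_j+e_l$. By Minkowski's inequality, $(F(a)-F(a-1))^2$ is at most the expected squared difference of $g_j$ at these two states.

Join the two states through $z-e_j+e_k$, with $k$ uniform in $B(z)\setminus\{j\}$. There are at least $n/(8\kappa)$ choices of $k$. Each of the (at most two) edges of this path determines $z$. Hence, with $F(-1)=0$,

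$$\sum_{a\ge0}\nu(a)\big(F(a)-F(a-1)\big)^2\le C\mathcal D_j. \tag{13}$$

Next we bound $\nu$. Let $a_0=\lceil\min_lc_l/4\rceil$. From level $a$, where $1\le a\le a_0$, we can reach level $0$ by moving all $a$ units to any of at least $n/(8\kappa)$ roomy columns. A state at level $0$ arises in at most $\min\{n,R/a\}$ ways. Thus

$$\nu(a)\le8\kappa\min\{1,\sigma/a\}\,\nu(0)\qquad(1\le a\le a_0).$$

Put $a_1=\lceil16\kappa\sigma\rceil$. If $a_1\le a_0$, log-concavity gives $\nu(a)\le2^{-a/a_1}\nu(0)$ for $a\ge a_1$. If $a_1>a_0$, every level is at most $4\kappa a_0\le C\sigma$, and log-concavity gives $\nu(a)\le(8\kappa)^{4\kappa}\nu(0)$. In both cases, for levels $a\le a'$,

$$\frac{\nu(a')}{\nu(a)}\le\frac{\nu(a'-a)}{\nu(0)}\le Ce^{-(a'-a)/(C\sigma)} .$$

It follows that

$$\sqrt{\nu(a')}\,F(a')\le C\sum_{a\le a'}e^{-(a'-a)/(C\sigma)}\sqrt{\nu(a)}\,|F(a)-F(a-1)| .$$

Young's convolution inequality and (13) now give (12). ∎

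**Theorem 3.** *Consider a sequence of $2\times n$ margins for which $\max_jc_j/\min_jc_j$ is bounded. The walk has a cutoff if and only if $n\to\infty$ and $R\to\infty$.*

*Proof.* By Theorems 1 and 2, we must show that $\lambda T\to\infty$ if and only if $M\to\infty$.

We first bound $V=\sum_j\operatorname{Var}_\pi(x_j)$. Given all coordinates except $x_j$ and $x_l$, the variable $x_j$ is uniform on an integer interval of length

$$\min\{x_j,c_l-x_l\}+\min\{x_l,c_j-x_j\}.$$

This length is at least $x_j/(4\kappa)$ if $l$ is roomy, and also if $j$ is the only roomy column. For each $x$ and $j$, this covers at least $n/(8\kappa)$ choices of $l\ne j$. Averaging over $l$ gives $\operatorname{Var}_\pi(x_j)\ge\mathrm E_\pi[x_j^2]/C$. Since $\sum_jx_j^2\ge\max\{R,R^2/n\}$, we get

$$V\ge M\sigma^2/C .$$

The chain jumps at rate at most $M$, and each jump changes two coordinates by one. So the Dirichlet forms $\frac12\mathrm E_\pi[\Gamma_{x_j}]$ sum to at most $M$. Hence $\lambda\le M/V\le C/\sigma^2$. By (8),

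$$\lambda T\le CR^2/\sigma^2\le CM^2,$$

which proves one direction.

For the other, Jensen's inequality in the spectral decomposition of $L$ gives

$$\sum_j\operatorname{Var}_\pi(H_Tx_j)\ge Ve^{-2TM/V}.$$

There are therefore a state $x$ and a linear function $f$, with coefficient vector of Euclidean norm one, such that

$$\big(H_Tf(x)-\mathrm E_\pi[f]\big)^2\ge Ve^{-2TM/V}.$$

For this $f$ we have $\Phi_f\le1$ and $\Gamma_f\le2$ everywhere. Its variance under $H_T(x,\cdot)$ is at most $CT$ by Lemma 3. Its variance under $\pi$ is at most $1/\lambda\le CT$. The two distributions are within $\frac14$ of each other, so by Chebyshev's inequality the means differ by at most $C\sqrt T$.

With $y=TM/V$, this says that $M\le Cye^{2y}$. For large $M$ it follows that $y\ge\frac13\ln M$, and hence $T\ge\sigma^2\ln M/C$. Lemma 5 now gives $\lambda T\ge\ln M/C$. ∎

Taking every $c_j=R$ gives the mean-field zero-range process with $R$ particles on $n$ sites. It thus has a cutoff whenever $n$ and $R$ tend to infinity, at any relative rate.

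Some hypothesis on the column sums is needed in Theorem 3. Take $c=(n,n,1,\dots,1)$ and $R=\lfloor N/2\rfloor$. Given $x_3,\dots,x_n$, the entry $x_1$ is uniform on an interval of length at least $n/2$. Hence $\lambda\le C/n^2$, while $T\le Cn^2$ by (8). There is no cutoff, although $n$ and $R$ both grow.

## 5. CONCLUDING REMARKS

For two-rowed tables, failure of the product condition is the only obstruction to cutoff. Our argument does not locate the cutoff time, and we do not claim that the window in Theorem 2 is sharp. We have expressed the product condition in terms of the margins only when the column sums are comparable.

The proof of Theorem 2 rests on the coupling of Section 3.1, in which two tables always differ in a single column. With three or more rows a disagreement can spread, and we know of no substitute for Lemma 1. Whether the product condition characterizes cutoff for all $m\times n$ margins is left open.
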